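# A Short Proof of Subgroup Error Bounds for Design-Based Balancing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights estimate subgroup treatment effects without fitting an outcome model. The paper *Uncovering Treatment-Responsive Subgroups Under Direct Bias Control* bounds their error under three models, the most general of which places the outcome regressions in a reproducing kernel Hilbert space. We prove that theorem without expanding or approximating the regressions. The bias is controlled by a one-line inequality known from work on kernel coresets. A variance calculation and the law of large numbers complete the proof, which needs no full-support, Mercer or sub-Gaussian assumption. We also prove the two companion theorems, the additive one with its stated constants.

The noise assumptions are taken conditionally on the design and the weights, as is appropriate when the weights do not use the outcomes. For the general theorem, covariates and subgroup labels are sampled i.i.d. The claim about the separation between subgroups is read as an upper bound for a sum over unordered pairs. We show by example that the bounds can fail for outcome-dependent weights, and that the two-sided separation claim is false.

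## 1 Introduction

### 1.1 Error Bounds for Subgroup Effects

A subgroup analysis is only as reliable as its estimates of the effect within each subgroup. The source paper (Anonymous, n.d.) uses weights $w$ that balance a set of basis functions, subgroup by subgroup, up to a tolerance $\delta$. Its Theorem 4.1 treats an additive outcome model. Its Theorem 4.2 lets the baseline outcome lie in a reproducing kernel Hilbert space (RKHS), with the columns of the Gram matrix as the basis. Its Theorem 4.3, which we take as the main theorem, also lets the effect vary within a subgroup.

Both kernel theorems state that, for some vector $\alpha$ depending on $n$ and the covariates, the estimation error is

$$O(\delta\|\alpha\|_2)+O_{\mathbb P}(\|w\|_2)+o_{\mathbb P}(1).$$

They assume a Mercer kernel, covariates of full support and sub-Gaussian noise.

### 1.2 Balancing Approach and Kernel Expansions

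The error of a weighting estimator splits into imbalance, noise and sampling variation (e.g., Ben-Michael et al., 2021, Eq. 7). For a finite basis, the imbalance is bounded term by term (Zubizarreta, 2015). Yang et al. (2021, Propositions 2 and 3) do this within subgroups.

For a kernel basis, the difficulty is to pass from the $n$ balanced columns to an arbitrary function in the RKHS. Hazlett (2020, Proposition 1) does so under exact balance. Wong & Chan (2018) and Kallus (2020) instead optimize a worst-case imbalance over the RKHS directly. Kim et al. (2024) allow coordinatewise tolerances in a low-rank scheme. They expand the regression in kernel columns, use a spectral decomposition, and assume bounded expansion coefficients.

A different tool is available in computational geometry. Phillips & Tai (2018, Section 1) observe that if two kernel density estimates differ by at most $\delta$ everywhere, then their kernel means are within $\sqrt{2\delta}$ in RKHS norm. Their calculation uses only the values at the data points, and these are exactly the values that the balance constraints control.

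**Contribution.** We use this observation to remove the expansion step. Our proof constructs no approximating function, so it needs no density argument, projection, eigenfunctions or remainder estimate. It uses fewer hypotheses than the source theorem and covers weights of either sign. For nonnegative weights it gives an explicit bias bound of order $\sqrt\delta$ that does not depend on $n$. The inequality of Phillips and Tai and the error decomposition are not ours. What we add is the deduction of the subgroup theorems from them, together with examples that delimit the statements.

## 2 Framework

### 2.1 Motivating Illustration

A small example shows that expansion coefficients can be a misleading measure of bias. Let the covariate $X$, the treatment $A$ and the membership in one of two subgroups be independent fair coin flips. Take

$$K(x,x')=\mathbb 1(x=x')\quad\text{on }\{0,1\},\qquad Y^1=Y^0=X.$$

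In each subgroup, spread the treated weight evenly over the treated units with $X=1$, and the control weight evenly over the controls with $X=0$. Every kernel column is balanced to within $\delta=1$, and $\|w\|_2^2=O_{\mathbb P}(1/n)$. Both true effects are $0$ and both estimates are $1$.

The regression has the exact expansion $x=\sum_j\alpha_jK(X_j,x)$ with $\alpha_j=X_j/\sum_iX_i$. Yet $\|\alpha\|_2=(\sum_iX_i)^{-1/2}\to0$, while the error stays at $1$. So the vector $\alpha$ in the theorem cannot in general be the natural coefficient vector. We therefore work with the RKHS norm of the regression.

### 2.2 Problem and Setup

Unit $i\in\{1,\dots,n\}$ has covariates $X_i\in\mathcal X$, a treatment $A_i\in\{0,1\}$ and an outcome $Y_i=Y_i^{A_i}\in\mathbb R^p$. It belongs to exactly one of $R$ subgroups, recorded by indicators $\vec S_i=(S_{i1},\dots,S_{iR})$. Let $n_r=\sum_iS_{ir}$. The targets are

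$$\tau_r=\mathbb E(Y^1-Y^0\mid S_r=1),\qquad D_{\rm sep}=\sum_{r<r'}d(\tau_r,\tau_{r'}),$$

where $d(x,y)=\|x-y\|_q$ and $1\le q\le\infty$. In asymptotic statements, $p$, $R$, the kernel and the outcome model are fixed, while $\delta$ may depend on $n$.

**Noise.** Each model below writes $Y^a$ as a regression plus noise $\epsilon_a$. Let $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{ip})$ be the noise in the observed outcome $Y_i$. Let $\mathcal G$ be the $\sigma$-field generated by the design $(X_i,A_i,\vec S_i)_{i\le n}$ and the weights. The source states its theorems for given memberships and weights, so we take its noise assumptions conditionally on $\mathcal G$:

- (N1) Each $\epsilon_{ik}$ has mean zero and variance at most $\sigma_\infty^2$.
- (N2) The vectors $\epsilon_1,\dots,\epsilon_n$ are independent.
- (N3) $\mathbb E(e^{\lambda\epsilon_{ik}}\mid\mathcal G)\le e^{\lambda^2\sigma_{A_i}^2/2}$ for all $i$, $k$ and real $\lambda$.

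The coordinates of a single $\epsilon_i$ may be dependent. If the weights are computed from the design, these are the usual assumptions conditional on the design. Only the tail bound of Theorem 4.1 uses (N3).

## 3 Estimation

**Estimator.** For weights $w\in\mathbb R^n$, define vectors in $\mathbb R^n$ by

$$u^{a,r}_i=\mathbb 1(A_i=a)S_{ir}w_i,\qquad \bar u^{\,r}_i=S_{ir}/n_r,\qquad c^r=u^{1,r}-u^{0,r}.$$

For a vector $c$ and a function $f$, write $c[f]=\sum_ic_if(X_i)$. The estimator and its noise term are

$$\widehat\tau_r=\sum_ic^r_iY_i,\qquad N_r=\sum_ic_i^r\epsilon_i .$$

**Constraints.** The source's conditions (7b), (7c) and (11) are, respectively,

$$\sum_iu_i^{a,r}=1\quad\text{for all }a,r,\tag{1}$$

$$|c^r[\phi_j]|\le\delta\quad\text{for all }j,r,\tag{2}$$

$$\|\boldsymbol K(u^{a,r}-\bar u^{\,r})\|_\infty\le\delta\quad\text{for all }a,r.\tag{3}$$

Here $\phi_1,\dots,\phi_B$ are basis functions and $\boldsymbol K_{ij}=K(X_i,X_j)$. Each result is asserted on the event that the constraints it names hold. Further constraints, such as fairness, play no role.

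Put $L_r=\|c^r\|_1=\|u^{0,r}\|_1+\|u^{1,r}\|_1$. By Cauchy–Schwarz and (1),

$$L_r\le\sqrt n\,\|w\|_2,\qquad\text{and}\qquad L_r=2\ \text{ if }w\ge0.\tag{4}$$

**Separation.** Let $\widehat D_{\rm sep}=\sum_{r<r'}d(\widehat\tau_r,\widehat\tau_{r'})$. By the triangle inequality, the term for the pair $\{r,r'\}$ differs from its target by at most $d(\tau_r,\widehat\tau_r)+d(\tau_{r'},\widehat\tau_{r'})$. Each subgroup occurs in $R-1$ pairs, so

$$|\widehat D_{\rm sep}-D_{\rm sep}|\le(R-1)\sum_rd(\tau_r,\widehat\tau_r).\tag{5}$$

## 4 Analysis

The theorems are numbered as in the source. Their proofs are in Appendix A.

### 4.1 Additive Model

We begin with the parametric model

$$Y^a=\beta_r+\sum_{j=1}^B\beta_{rj}\phi_j(X)+a\tau_r+\epsilon_a\qquad\text{when }S_r=1.\tag{6}$$

**Theorem 4.1.** *Assume (6) and (N1), and let the weights satisfy (1) and (2). Put $b_r=\delta\sum_j\|\beta_{rj}\|_q$. Then*

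$$\mathbb E\{d(\tau_r,\widehat\tau_r)\mid\mathcal G\}\le b_r+p\sigma_\infty\sqrt n\,\|w\|_2,$$

$$\mathbb E\{|\widehat D_{\rm sep}-D_{\rm sep}|\mid\mathcal G\}\le R\sum_rb_r+p\sigma_\infty R^2\sqrt n\,\|w\|_2 .$$

*Assume also (N2) and (N3). For $0<\xi<1$, put $s=p\max(\sigma_0,\sigma_1)\sqrt{2\log(2/\xi)}\,\|w\|_2$. Then, on a single event of conditional probability at least $1-\xi$,*

$$d(\tau_r,\widehat\tau_r)\le b_r+s\ \text{ for every }r,\qquad|\widehat D_{\rm sep}-D_{\rm sep}|\le R\sum_rb_r+R^2s .$$

These are the source's bounds, with $\max(\sigma_0,\sigma_1)$ in place of $\sigma_0+\sigma_1$.

### 4.2 Kernel Basis

Let $K$ be any symmetric positive semidefinite kernel. We use only the defining property of its RKHS $\mathcal H_K$ (Aronszajn, 1950): each $K(x,\cdot)$ lies in $\mathcal H_K$, and $f(x)=\langle f,K(x,\cdot)\rangle$ for all $f\in\mathcal H_K$. For $f=(f_1,\dots,f_p)$ with coordinates in $\mathcal H_K$, put $\|f\|_K=\sum_k\|f_k\|_{\mathcal H_K}$.

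**Theorem 4.2.** *Suppose that $Y^a=m_r(X)+a\tau_r+\epsilon_a$ when $S_r=1$, where $m_r$ has coordinates in $\mathcal H_K$. Put $M_r=\|m_r\|_K$. Assume (N1) and (N2), and let the weights satisfy (1) and (2) with $\phi_j=K(X_j,\cdot)$, $j=1,\dots,n$. Then, for every $r$,*

$$d(\tau_r,\widehat\tau_r)\le M_r\sqrt{\delta L_r}+O_{\mathbb P}(\|w\|_2).\tag{7}$$

*Moreover, with $C=\frac R2\sum_rM_r$,*

$$\max_rd(\tau_r,\widehat\tau_r)+|\widehat D_{\rm sep}-D_{\rm sep}|\le C\delta\|\alpha\|_2+O_{\mathbb P}(\|w\|_2)+o_{\mathbb P}(1)\tag{8}$$

*in each of the following cases:*

1. *the weights have arbitrary signs and $\alpha=(1,\dots,1)\in\mathbb R^n$;*
2. *$w\ge0$ and $\|\alpha\|_2\to\infty$ in probability, however slowly;*
3. *$w\ge0$, $\delta\to0$, and $\alpha$ is arbitrary.*

The main theorem allows the effect to vary within each subgroup.

**Theorem 4.3.** *Suppose that $Y^a=\mu_{a,r}(X)+\epsilon_a$ when $S_r=1$, where $\mu_{a,r}$ has coordinates in $\mathcal H_K$. Put $M_r=\|\mu_{0,r}\|_K+\|\mu_{1,r}\|_K$. Let the pairs $(X_i,\vec S_i)$ be i.i.d. with $\mathbb P(S_r=1)>0$, and suppose that*

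$$\tau_r=\mathbb E\{\mu_{1,r}(X)-\mu_{0,r}(X)\mid S_r=1\}$$

*exists and is finite. Assume (N1) and (N2), and let the weights satisfy (1) and (3). Then, for every $r$,*

$$d(\tau_r,\widehat\tau_r)\le M_r\sqrt{\delta L_r}+O_{\mathbb P}(\|w\|_2)+o_{\mathbb P}(1),\tag{9}$$

*and (8) holds in each of the cases 1–3.*

The source asks only for some $\alpha$, so case 1 already gives its bound. Its optimization problem also requires $w\ge0$, and for such weights we obtain more. The bias term is $M_r\sqrt{2\delta}$. Hence $\widehat\tau_r$ and $\widehat D_{\rm sep}$ are consistent whenever $\delta\to0$ and $\|w\|_2\to0$ in probability, with no condition on either rate.

## 5 Counterexamples

Three stronger readings of the source are false, even under all of its regularity assumptions. We use the design and kernel of Section 2.1. The weights in each example are nonnegative and are well defined with probability tending to one.

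**Two-sided comparison.** The kernel theorems of the source end with $d(\tau_r,\widehat\tau_r)\asymp|\widehat D_{\rm sep}-D_{\rm sep}|$. In Section 2.1, both (2) and (3) hold with $\delta=1$. There $d(\tau_r,\widehat\tau_r)=1$, while $\widehat D_{\rm sep}=D_{\rm sep}=0$. The two errors therefore need not have the same order. They do obey the same upper bound, which is (8).

**Outcome-dependent weights.** The discussion after the source's Theorem 4.3 asserts uniformity over all feasible memberships and weights. Let $Y^1=Y^0$ be a fair random sign, independent of the design. For each $(r,a,x)$, consider the units of subgroup $r$ with $A=a$, $X=x$ and $Y=2a-1$. Spread evenly over them a total weight equal to the fraction of subgroup $r$ that has $X=x$. Give all other units weight zero.

Then (1)–(3) hold with $\delta=0$. Each of these eight sets has about $n/16$ units, so $\|w\|_2^2=O_{\mathbb P}(1/n)$. But $\widehat\tau_r=2$ and $\tau_r=0$. Thus (8) and the tail bound of Theorem 4.1 both fail if the noise assumptions are imposed only before the weights are chosen.

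**Ordered pairs.** The source writes the separation as a sum over $r\ne r'$. Take three equally likely subgroups, $Y^a=S_1X$, the single basis function $\phi_1(x)=x$, and the weights of Section 2.1 with $\delta=1$. The true effects vanish and the estimates are $(1,0,0)$. A sum over ordered pairs has error $4$, whereas the source's Theorem 4.1 gives the bound $3$. Its constant therefore requires each pair to be counted once. For ordered pairs, all our separation bounds hold after doubling.

## 6 Limitations

The results do not justify choosing subgroups and weights to maximize the separation on the same outcomes that are then used for estimation. The imbalance bounds are deterministic and hold for all feasible weights at once, but Section 5 shows that the noise bounds do not. We also do not study how small $\delta$ and $\|w\|_2$ can be made together.

The copy of the source available to us omits its appendix. Our claim of simplification therefore rests on a comparison with its stated hypotheses and with the arguments cited in Section 1.2. We could not compare the two proofs line by line.

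## References

Result and equation numbers refer to the arXiv versions where these are listed.

Anonymous (n.d.). Uncovering treatment-responsive subgroups under direct bias control. Manuscript.

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68, 337–404.

Ben-Michael, E., Feller, A., Hirshberg, D. A., & Zubizarreta, J. R. (2021). The balancing act in causal inference. arXiv:2110.14831.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 493–507.

Hazlett, C. (2020). Kernel balancing: A flexible non-parametric weighting procedure for estimating causal effects. *Statistica Sinica*, 30. arXiv:1605.00155.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21. arXiv:1612.08321.

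Kim, K., Niknam, B. A., & Zubizarreta, J. R. (2024). Scalable kernel balancing weights in a nationwide observational study of hospital profit status and heart attack outcomes. *Biostatistics*, 25. arXiv:2311.00568.

Phillips, J. M., & Tai, W. M. (2018). Improved coresets for kernel density estimates. *ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1710.04325.

Wong, R. K. W., & Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika*, 105, 199–213.

Yang, S., Lorenzi, E., Papadogeorgou, G., Wojdyla, D. M., Li, F., & Thomas, L. E. (2021). Propensity score weighting for causal subgroup analysis. *Statistics in Medicine*, 40. arXiv:2010.02121.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110, 910–922.

## A Proofs

The two subsections are independent of each other. Both use $\|\cdot\|_q\le\|\cdot\|_1$.

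### A.1 Proof of Theorem 4.1

All expectations and probabilities here are conditional on $\mathcal G$. By (1), $\sum_ic_i^r=0$ and $\sum_ic_i^rA_i=1$. As in Yang et al. (2021), model (6) and constraint (2) then give

$$d(\tau_r,\widehat\tau_r)=\Big\|\sum_j\beta_{rj}\,c^r[\phi_j]+N_r\Big\|_q\le b_r+\|N_r\|_1.\tag{10}$$

By (N1), $\mathbb E|\epsilon_{ik}|\le\sigma_\infty$, so $\mathbb E\|N_r\|_1\le p\sigma_\infty L_r$. The two expectation bounds follow from (4) and (5).

For the tail bounds we use the method of Chernoff (1952). Let $\sigma=\max(\sigma_0,\sigma_1)$. We may assume $\sigma>0$, since otherwise the noise vanishes. Put $V_r=\|N_r\|_1/p$ and $v=\sigma\|w\|_2$. The function $\cosh$ is even and convex, so (N2) and (N3) give, for $\lambda>0$,

$$\mathbb E\cosh(\lambda V_r)\le\frac1p\sum_k\mathbb E\cosh(\lambda N_{rk})\le e^{\lambda^2\sigma^2\|c^r\|_2^2/2}.$$

The subgroups partition the sample, so the $V_r$ are independent and $\sum_r\|c^r\|_2^2=\|w\|_2^2$. Since $\cosh\ge1$,

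$$\mathbb E\cosh\big(\lambda\max_rV_r\big)\le\prod_r\mathbb E\cosh(\lambda V_r)\le e^{\lambda^2v^2/2}.$$

Markov's inequality and $\cosh x\ge e^x/2$ yield $\mathbb P(\max_rV_r>t)\le2e^{\lambda^2v^2/2-\lambda t}$ for $t>0$. With $t=v\sqrt{2\log(2/\xi)}$ and $\lambda=t/v^2$, the right side equals $\xi$. Outside this event, $\|N_r\|_1\le pt=s$ for all $r$. Now apply (10) and (5). ∎

### A.2 Proof of Theorems 4.2 and 4.3

**Imbalance.** This step is the calculation of Phillips & Tai (2018), written for an arbitrary signed vector. Suppose that $\|\boldsymbol Kc\|_\infty\le\delta$, and put $g=\sum_ic_iK(X_i,\cdot)$. Then

$$\|g\|_{\mathcal H_K}^2=c^\top\boldsymbol Kc\le\delta\|c\|_1 .$$

If $f$ has coordinates in $\mathcal H_K$, then $c[f_k]=\langle f_k,g\rangle$. Cauchy–Schwarz in each coordinate gives

$$\|c[f]\|_1\le\|f\|_K\sqrt{\delta\|c\|_1}.\tag{11}$$

**Noise.** By (N1) and (N2), $\mathbb E(N_{rk}^2\mid\mathcal G)\le\sigma_\infty^2\|w\|_2^2$ for each coordinate $k$. Chebyshev's inequality gives $\|N_r\|_1=O_{\mathbb P}(\|w\|_2)$.

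**Proof of (7).** Under the model of Theorem 4.2, (1) gives $\widehat\tau_r-\tau_r=c^r[m_r]+N_r$. Constraint (2) says that $\|\boldsymbol Kc^r\|_\infty\le\delta$. Apply (11) with $c=c^r$.

**Proof of (9).** Under the model of Theorem 4.3,

$$\widehat\tau_r-\tau_r=(u^{1,r}-\bar u^{\,r})[\mu_{1,r}]-(u^{0,r}-\bar u^{\,r})[\mu_{0,r}]+N_r+\big(\bar u^{\,r}[\mu_{1,r}-\mu_{0,r}]-\tau_r\big).$$

By (1), $\|u^{1-a,r}\|_1\ge1$, so $\|u^{a,r}-\bar u^{\,r}\|_1\le\|u^{a,r}\|_1+1\le L_r$. By (3) and (11), the first two terms together have norm at most $M_r\sqrt{\delta L_r}$. The last term is $o_{\mathbb P}(1)$, because the law of large numbers gives

$$\bar u^{\,r}[\mu_{1,r}-\mu_{0,r}]=\frac{n^{-1}\sum_iS_{ir}(\mu_{1,r}-\mu_{0,r})(X_i)}{n^{-1}\sum_iS_{ir}}\longrightarrow\tau_r\quad\text{almost surely.}$$

**Proof of (8).** By (5), the left side of (8) is at most $R\sum_rd(\tau_r,\widehat\tau_r)$. In view of (7) or (9), it remains to bound $\sqrt{\delta L_r}$. For $\alpha\ne0$, the inequality of arithmetic and geometric means gives

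$$\sqrt{\delta L_r}\le\frac{\delta\|\alpha\|_2}{2}+\frac{L_r}{2\|\alpha\|_2}.$$

By (4), the last term is at most $\|w\|_2/2$ in case 1, and it equals $1/\|\alpha\|_2=o_{\mathbb P}(1)$ in case 2. In case 3, $\sqrt{\delta L_r}=\sqrt{2\delta}\to0$ directly. ∎
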